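\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Portfolio growth under transaction costs\\ with finitely many price rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Palczewski and Stettner obtained a growth-optimal strategy under transaction costs which is Markovian in a state that includes the investor's own holdings. We study how far this part of the state can be reduced. The investor has $m$ rules, each assigning a portfolio to the current date and prices, and may switch among them using the whole history. The market is a discretized Black--Scholes model with $n$ stocks, bounded i.i.d.\ noise having a Bernoulli component, and an interior Merton portfolio. For every $m$ we find the least loss of growth rate, up to factors depending only on the market, for all small proportional costs $c$ and all small time steps. If $n\ge2$ and the step is small enough relative to $c$, the loss has order $1$ with one rule, $c^{1/2}$ with two rules and $c^{2/3}$ with three. The last is also the order for unrestricted strategies. A fixed fee is allowed when initial wealth and price growth are large enough. The lower bound for two rules comes from a topological obstruction.
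\end{abstract}

\noindent\textbf{Keywords:} growth rate, transaction costs, Markovian strategy, path independence, turnover, hysteresis, vortex energy

\section{Introduction}

In a frictionless market a good portfolio can often be read off from current prices. Cox and Leland \cite{CL} link optimality to path independence. The functionally generated portfolios of Fernholz \cite{F} are functions of current market weights, and Cuchiero, Schachermayer and Wong \cite{CSW} show that a function of these weights attains the optimal growth rate in ergodic Markovian markets. Under transaction costs the investor should instead leave the portfolio alone while it stays in a no-trade region (Taksar, Klass and Assaf \cite{TKA}), so the position depends on the past. Ruf and Xie \cite{RX} measure empirically what costs do to portfolios that are functions of prices.

Palczewski and Stettner \cite{PS} consider a discrete-time market with economic factors and with fixed plus proportional costs. They maximize
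\begin{equation}\label{eq:J}
J(\Pi)=\liminf_{T\to\infty}\frac1T\,\E\ln X_-(T),
\end{equation}
where $X_-(T)$ is the wealth produced by the strategy $\Pi$. Under ergodicity and growth assumptions they find an optimal strategy of Markovian form. Their introduction describes its decisions as depending on current prices and factors alone. In the theorem itself the decisions use the investor's current proportions and wealth, which are continuous variables carrying information about the past. It is natural to ask whether the theorem can be strengthened to the shorter description, and, if not, how much of that information has to be kept.

We call a function of the date and the current prices, with values in the set of portfolios, a \emph{price rule}. We restrict the investor to $m$ price rules and leave the choice among them free. Thus the position is determined by the date, the prices and one variable with $m$ values. Our market has a bank account and $n$ stocks, with i.i.d.\ returns of small one-period volatility $\sigma$. The noise is bounded and has a Bernoulli component, and the Merton portfolio is interior (see Section~\ref{sec:ass}). Let $\cL_m$ be the least loss of growth rate relative to the frictionless market, divided by $\sigma^2$. For $n\ge2$ and a proportional cost $\sigma^3\le c\le1/8$ we prove
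\[
\cL_1\asymp\min\Big\{\frac c\sigma,1\Big\},\qquad
\cL_2\asymp\min\Big\{c^{2/3}\Big(1+\ln\frac c{\sigma^3}\Big)^{1/3},\,c^{1/2}\Big\},\qquad
\cL_3\asymp\cL_\infty\asymp c^{2/3}.
\]
The implied constants depend on the market, including $n$, but not on $c$ or $\sigma$. With one stock, two rules already give the order $c^{2/3}$. For a high enough interest rate these markets satisfy all assumptions of \cite{PS}. Hence the investor's own state cannot be removed from the theorem of \cite{PS}, nor replaced by one bit, even if the loss may grow by a constant factor. In our markets a variable with three values suffices at the price of such a factor, whatever the number of stocks.

The order $c^{2/3}$ for unrestricted strategies is well known in diffusion models; see Jane\v cek and Shreve \cite{JS}, Rogers \cite{R} and Possama\"i, Soner and Touzi \cite{PST}. Cai, Rosenbaum and Tankov \cite{CRT} give lower bounds for general tracking problems. These apply to all adapted controls and so do not distinguish between values of $m$. Restricted strategies have been studied by Ekren, Liu and Muhle-Karbe \cite{ELM}, who optimize rebalancing dates, and by Tunc, Donmez and Kozat \cite{TDK}, whose two-asset threshold portfolios can take finitely many values. It is also folklore that a single smooth rule typically has infinite turnover in continuous time. We know of no earlier lower bound for two rules, and no earlier construction with a number of rules independent of $n$.

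The reason for the three regimes is geometric. Divide the space of log-prices into cells and attach a buy-and-hold portfolio to each cell. With one rule the investor trades at every crossing of a face. A second rule provides a buffer along the faces, but not where three cells meet, and trading near those places diverges logarithmically as $\sigma\to0$. A third rule leaves only a set of codimension three, whose contribution stays bounded. With two rules one can also avoid triple points by nesting the cells, which creates thin corridors where the portfolio is far from optimal.

To show that no strategy does better, we bound the Dirichlet energy of the conditional law of the position, given the prices, by the turnover and the tracking error. For two rules this law has at most two atoms, which forces a vortex or a thin corridor. Logarithmic lower bounds for the energy of a vortex come from Ginzburg--Landau theory \cite{BBH,Je,Sa}, with lattice versions in \cite{AC}. We prove directly the variant needed here, in which the boundary values are controlled only on average.

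Section~\ref{sec:pre} defines the strategies and Section~\ref{sec:ass} the market. Lower estimates are proved in Section~\ref{sec:low}, and matching strategies are built in Section~\ref{sec:up}. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:ext} discusses its scope. Two routine proofs are left to the Appendix.

\section{Preliminaries}\label{sec:pre}

There are $n+1$ assets, $n\ge1$, with prices $S^i(0)=1$ and $S^i(t)=S^i(t-1)\zeta^i(t)$, $i=0,\dots,n$. The vectors $\zeta(t)$ are i.i.d.\ and $\ln\zeta^i(t)$ is bounded. This is the model of \cite{PS} with a constant factor process. Let $\cS$ be the unit simplex in $\R^{n+1}$. We write $\|\cdot\|$ for the $\ell^1$ norm on $\R^{n+1}$ and $|\cdot|$ for the maximum norm on $\R^n$. Put
\[
(\pi\diamond\zeta)^i=\frac{\pi^i\zeta^i}{\pi\cdot\zeta},\qquad
h(\pi)=\E\ln\big(\pi\cdot\zeta(1)\big),\qquad
\lambda_0=\max_i\E\ln\zeta^i(1).
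\]

The investor starts with wealth $X_-(0)=x>0$ and strictly positive proportions $\pi_-(0)\in\cS$. A strategy $\Pi$ is an $\cS$-valued process $(\pi(t))_{t\ge0}$ of post-transaction proportions, adapted to the prices. A transaction costs a fraction $c\in(0,1/8]$ of the value bought and sold, plus a fee $C\ge0$. Consequently
\[
\pi_-(t+1)=\pi(t)\diamond\zeta(t+1),\qquad
X_-(t+1)=X_-(t)\,e(t)\,\big(\pi(t)\cdot\zeta(t+1)\big),
\]
where $e(t)=1$ if $\pi(t)=\pi_-(t)$, and otherwise $e(t)$ solves
\begin{equation}\label{eq:self}
e+c\,\|e\pi(t)-\pi_-(t)\|+\frac C{X_-(t)}=1.
\end{equation}
Throughout the paper we assume:
\begin{itemize}
\item[(H1)] Either $C=0$, or $x\ge8C$ and
$\displaystyle\Big(1-\frac{2c+C/x}{1-c}\Big)\essinf\min_i\zeta^i(1)>1$.
\end{itemize}
Let $\Delta(t)=\|\pi(t)-\pi_-(t)\|$ be the size of the trade at time $t$.

\begin{lemma}\label{lem:cost}
For every strategy, \eqref{eq:self} has a unique solution in $(0,1]$, and
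\[
\frac c{1+c}\,\Delta(t)\le-\ln e(t)\le3c\,\Delta(t)+\frac{3C}{X_-(t)}.
\]
Moreover, $\sum_tC/X_-(t)$ is bounded by a deterministic constant.
\end{lemma}

Let $\cA_m$ be the set of strategies for which there are Borel maps $f_1,\dots,f_m$ with values in $\cS$ such that
\[
\pi(t)\in\big\{f_1(t,S(t)),\dots,f_m(t,S(t))\big\}\quad\text{a.s.},\qquad t=0,1,\dots
\]
No regularity of the maps is required. The choice among them may depend on the entire past, including wealth. Let $\cA_\infty$ be the set of all strategies, and put
\[
\lambda_m=\sup_{\Pi\in\cA_m}J(\Pi),\qquad 1\le m\le\infty.
\]

\section{Assumptions and basic properties of the market}\label{sec:ass}

We consider a family of markets indexed by $\sigma>0$. One may think of $\sigma^2$ as the time between trading dates.
\begin{itemize}
\item[(H2)] $S^0(t)=\exp(rt)$ and $S^i(t)=\exp\big(rt+(AB(t))_i\big)$ for $i=1,\dots,n$, where
\[
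B(t)=\sum_{s=1}^t\big(\sigma\xi(s)+\sigma^2b\big).
\]
Here $r\in\R$, $b\in\R^n$, the matrix $A$ is invertible, and the $\xi(s)$ are bounded, centred, i.i.d.\ vectors in $\R^n$.
\item[(H3)] $\xi(1)$ has the law of $\xi'+\chi\kappa$, where $\chi\in\{0,1\}$, $\Prob(\chi=1)>0$, and $\kappa$ is uniform on $\{-\frac12,\frac12\}^n$ and independent of $(\xi',\chi)$.
\item[(H4)] Let $\Sigma=A\Cov(\xi(1))A^{\top}$ and $\mu_i=(Ab)_i+\Sigma_{ii}/2$. The Merton vector $\Sigma^{-1}\mu$ has positive entries with sum less than $1$.
\end{itemize}
Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n$, $A$, $b$ and the law of $\xi(1)$. In particular, they do not depend on $c,\sigma,r,C,x,m$ or the strategy. Terms $o(1)$ refer to $t\to\infty$ or $T\to\infty$ with everything else fixed.

We comment briefly on the assumptions.

(1) Condition (H3) is a Bernoulli part decomposition of the kind used for local limit theorems \cite{DM}. It makes $\Sigma$ positive definite. It holds for the binomial tree $\xi=\kappa$. After rescaling $\xi$, $A$ and $b$, it also holds whenever $\xi(1)$ has a density bounded below on some cube. Indeed, a uniform vector on a cube of side $2$ is the sum of $\kappa$ and an independent uniform vector on a cube of side $1$.

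(2) Strategies are functions of the price history. We may therefore assume that $\xi(t)=\xi'(t)+\chi(t)\kappa(t)$, with i.i.d.\ triples as in (H3).

(3) Assumptions (A1)--(A5) of \cite{PS} hold, because the factor is constant and $\zeta$ is a positive continuous function of a noise with compact range. Their assumption (A6) reads $-\ln(1-\frac{2c}{1-c})<\E\ln\min_i\zeta^i(1)$. If $x\ge8C$, both (A6) and (H1) hold for large $r$.

Let $\pi^*$ maximize $h$. Define the normalized losses
\[
\cL(\Pi)=\frac{h(\pi^*)-J(\Pi)}{\sigma^2},\qquad
\cL_m=\frac{h(\pi^*)-\lambda_m}{\sigma^2},
\]
and the tracking error and turnover
\[
D_T=\frac1T\sum_{t<T}\E\|\pi(t)-\pi^*\|^2,\qquad
V_T=\frac1{\sigma^2T}\sum_{t<T}\E\Delta(t).
\]
We parametrize portfolios by
\[
\Psi(u)=\pi^*\diamond\big(1,\exp((Au)_1),\dots,\exp((Au)_n)\big),\qquad u\in\R^n.
\]
Fix an integer $N_0\ge3$ with $|\xi(1)|+|b|\le N_0$ a.s.

\begin{lemma}\label{lem:basic}
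Under (H1)--(H4) there is $\sigma_0\in(0,1/N_0]$, depending only on $n$, $A$, $b$ and the law of $\xi(1)$, such that for $\sigma\le\sigma_0$:
\begin{itemize}
\item[i)] $\min_i\pi^{*i}\gtrsim1$, and $h(\pi^*)-h(\pi)\asymp\sigma^2\|\pi-\pi^*\|^2$ on $\cS$.
\item[ii)] $\cL(\Pi)\asymp\limsup_{T\to\infty}(D_T+cV_T)$ for every strategy.
\item[iii)] $\Psi$ is a bijection onto the interior of $\cS$, and $\|\Psi(u)-\Psi(u')\|\lesssim|u-u'|$. Set $\Psi^{-1}=\infty$ on the boundary of $\cS$, with $\infty$ infinitely far from $\R^n$. Then
\[
\min\{1,|u-\Psi^{-1}(\pi)|\}\lesssim\|\Psi(u)-\pi\|,\qquad |u|\le18,\ \pi\in\cS.
\]
\end{itemize}
\end{lemma}

From now on $\sigma\le\sigma_0$, so the steps of $B$ are at most $N_0\sigma$. Define the \emph{anchor} of the portfolio by
\[
a(t)=B(t)-\Psi^{-1}(\pi(t))\in\R^n\cup\{\infty\}.
\]
When it is finite,
\begin{equation}\label{eq:anchor}
\pi(t)=\Psi\big(B(t)-a(t)\big),\qquad \pi_-(t+1)=\Psi\big(B(t+1)-a(t)\big).
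\end{equation}
When it is infinite, $\pi(t)$ and $\pi_-(t+1)$ both lie on the boundary of $\cS$. Thus the anchor moves only through trading.

\section{Turnover and lower estimates}\label{sec:low}

\subsection{One rule}

The two results of this subsection hold in every market of Section~\ref{sec:pre} and do not use (H2)--(H4). Let $\omega=\esssup\max_{i,j}\ln(\zeta^i(1)/\zeta^j(1))$.

\begin{lemma}\label{lem:one}
If $\Pi\in\cA_1$, then $\E h(\pi(t-1))\le\lambda_0+\frac\omega2\E\Delta(t)+o(1)$.
\end{lemma}

\begin{proof}
Let $\rho(t)=(\ln\zeta^i(t))_i$. The function $y\mapsto\ln\sum_i\pi^i(t-1)\exp(y_i)$ is convex, vanishes at $0$, and has gradient $\pi_-(t)$ at $\rho(t)$. Hence
\[
\ln\big(\pi(t-1)\cdot\zeta(t)\big)\le\pi_-(t)\cdot\rho(t)\le\pi(t)\cdot\rho(t)+\frac\omega2\Delta(t).
\]
The second inequality holds because the entries of $\pi_-(t)-\pi(t)$ sum to zero. By exchangeability, $\E[\rho^i(t)\mid S(t)]=t^{-1}\ln S^i(t)$. Since $\pi(t)$ is a function of $S(t)$,
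\[
\E\big[\pi(t)\cdot\rho(t)\big]\le\E\max_it^{-1}\ln S^i(t),
\]
and the right side tends to $\lambda_0$ by the law of large numbers.
\end{proof}

\begin{corollary}\label{cor:one}
Under (H1), if $\omega\le2c/(1+c)$, then $\lambda_1=\lambda_0$. That is, no single price rule grows faster than buy-and-hold.
\end{corollary}

\begin{proof}
Summing Lemma~\ref{lem:one} over $t$ and using the lower bound in Lemma~\ref{lem:cost} gives $J(\Pi)\le\lambda_0$ on $\cA_1$. The strategy $\pi(t)=\pi_-(0)\diamond S(t)$ belongs to $\cA_1$, never trades, and attains $\lambda_0$.
\end{proof}

\subsection{A lattice estimate}

Let $Q=\{1,\dots,4N\}^n$. Consider maps $p:Q\to[0,1]^n$ and $\beta:Q\to[0,1]$ such that, for every $i$,
\begin{equation}\label{eq:bc}
1-p^i(y)\le\beta(y)\quad\text{if }y_i\le N,\qquad\qquad
p^i(y)\le\beta(y)\quad\text{if }y_i>3N.
\end{equation}
For a nearest-neighbour edge $\gamma=\{y,y'\}$ of $Q$, let $p_\gamma$ be the Euclidean distance between $p(y)$ and $p(y')$. Put
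\[
\cE=N^{2-n}\sum_\gamma p_\gamma^2,\qquad \bar\beta=N^{-n}\sum_y\beta(y).
\]
Let $\Gamma\subset[0,1]^2$ be the union of the four sides and the two diagonals. If a probability measure is carried by two points, with masses $s$ and $1-s$, then every event has probability $0$, $s$, $1-s$ or $1$. So the probabilities of any two events form a point of $\Gamma$.

\begin{lemma}\label{lem:box}
Assume \eqref{eq:bc}.
\begin{itemize}
\item[i)] $\cE+\bar\beta\ge1/3$.
\item[ii)] If $n\ge2$ and $(p^1,p^2)$ takes values in $\Gamma$, then $\cE/\theta+\theta\bar\beta\ge10^{-4}$ for $1\le\theta\le\ln N$.
\end{itemize}
\end{lemma}

\begin{proof}
i) On a line in the first coordinate direction, take $y$ with $y_1\le N$ and $y'$ with $y_1'=y_1+3N$. By \eqref{eq:bc} and the Cauchy--Schwarz inequality,
\[
1\le\beta(y)+\beta(y')+|p^1(y)-p^1(y')|\le\beta(y)+\beta(y')+\frac12+\frac{3N}2\sum_{\rm line}p_\gamma^2.
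\]
Averaging over $y_1$ and summing over the lines gives $\frac12\le\bar\beta+\frac32\cE$.

ii) Summing over two-dimensional slices reduces the claim to $n=2$. Put $\epsilon=10^{-4}$ and suppose that $\cE/\theta+\theta\bar\beta<\epsilon$.

We first find a rectangle with good boundary values. By averaging, one of the last $N$ columns satisfies
\begin{equation}\label{eq:col}
\frac\theta N\sum_{\rm col}\beta+\frac N\theta\sum_{\rm col}p_\gamma^2<\epsilon.
\end{equation}
On this column $(p^1)^2\le\beta$. The maximum of $(p^1)^2$ is at most its mean plus its total variation, so
\[
\max_{\rm col}(p^1)^2\le\frac1{4N}\sum_{\rm col}\beta+2\Big(\sum_{\rm col}\beta\Big)^{1/2}\Big(\sum_{\rm col}p_\gamma^2\Big)^{1/2}\le2\epsilon.
\]
In particular $p^1<1/4$ there. Since $\theta\le\ln N\le\sqrt N$, inequality \eqref{eq:col} also shows that the sum of $p_\gamma$ over at most $\sqrt N$ edges of the column is at most $\sqrt\epsilon$. In the same way we choose one of the first $N$ columns, with $p^1>3/4$, one of the first $N$ rows, with $p^2>3/4$, and one of the last $N$ rows, with $p^2<1/4$. These four lines bound a rectangle.

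The Poincar\'e--Miranda theorem \cite{K} says that a continuous map from a rectangle to $\R^2$ has a zero if, for $i=1,2$, its $i$th component is positive on one side perpendicular to the $i$th axis and negative on the other. So every continuous extension of our linearly interpolated boundary values takes the value $o=(\frac12,\frac14)$. The Euclidean distance from $o$ to $\Gamma$ is $1/(4\sqrt2)>1/6$.

Fix an integer $k\le\sqrt N$ and a residue $j$ modulo $k$. Cut the rectangle into tiles along the lines $y_1\equiv j$ and $y_2\equiv j$. Interpolate $p$ linearly along the edges bounding each tile. Extend it over the tile linearly along rays from the centre, giving the centre the value at a corner. On each tile the extension stays in the convex hull of the boundary values, and on some tile it equals $o$. As the lattice values lie in $\Gamma$, the sum of $p_\gamma$ around that tile exceeds $1/6$.

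Edges on the boundary of the rectangle contribute at most $4\sqrt\epsilon<1/24$ to this sum. Edges with $p_\gamma\le1/(64k)$ contribute at most $1/16$. The remaining edges lie on the cutting lines and contribute at least $1/16$. Different residues $j$ give edge-disjoint families of cutting lines, so
\[
\sum_\gamma\frac{p_\gamma}k\,1_{\{1/k<64p_\gamma\}}\ge\frac1{16}.
\]
Sum this over the powers of two $k=1,2,4,\ldots\le\sqrt N$. There are at least $\frac12\ln N$ of them, and $\sum_kk^{-1}1_{\{1/k<s\}}\le2s$. We obtain $128\,\cE\ge\frac1{32}\ln N$. Hence $\cE/\theta\ge1/4096>\epsilon$, a contradiction.
\end{proof}

\subsection{Turnover against tracking error}

\begin{theorem}\label{thm:low}
Assume (H1)--(H4) and $\sigma\le\sigma_0$. Let $N\ge N_0$ be an integer with $R:=N\sigma\le2$. Suppose that either
\begin{itemize}
\item[a)] $\Pi\in\cA_\infty$ and $\theta=1$, or
\item[b)] $n\ge2$, $\Pi\in\cA_2$ and $1\le\theta\le\ln N$.
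\end{itemize}
Then
\[
\liminf_{T\to\infty}\Big(\frac R\theta V_T+\frac\theta{R^2}D_T\Big)\gtrsim1,
\qquad\text{and hence}\qquad
\cL(\Pi)\gtrsim\min\Big\{\frac{c\theta}R,\frac{R^2}\theta\Big\}.
\]
\end{theorem}

\begin{proof}
The second claim follows from the first and Lemma~\ref{lem:basic} ii). Let $F_t$ be the event $\{|B(t)-a(t)|\ge R\}$. Lemma~\ref{lem:basic} iii), with $u=0$, gives
\begin{equation}\label{eq:far}
\Prob(F_t)\lesssim R^{-2}\,\E\|\pi(t)-\pi^*\|^2.
\end{equation}
Let $\cH_t$ be generated by $(\xi'(s),\chi(s))_{s\le t}$, and let $\cG_t$ be generated by $\cH_t$ and $B(t)$. Note that $(\cG_t)$ is not a filtration. For $v\in\R^n$ and $i=1,\dots,n$ define
\[
G_v^i=\{a\in\R^n:\ |a-v|\le3R,\ a_i<v_i\},\qquad
p_v^i(t)=\Prob\big(a(t)\in G_v^i\mid\cG_t\big),
\]
using a regular conditional law of $a(t)$. Fix a smooth $\phi:\R^n\to[0,1]$ equal to $1$ for $|y|\le5$ and to $0$ for $|y|\ge6$. Write $\phi_t=\phi((B(t)-v)/R)$. We estimate
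\[
W_t(v)=N^2\sum_{i=1}^n\E\big[\phi_{t+1}\Var\big(p_v^i(t)\mid\cG_{t+1}\big)\big]
\]
from both sides.

\medskip\noindent\emph{Step 1: the upper estimate.}
Fix $v$ and $i$ and omit them from the notation. Let $I(t)=1_{\{a(t)\in G\}}$, $q=\E[I(t)\mid\cG_{t+1}]$ and $\psi(s)=s(1-s)$. The noise triple at time $t+1$ is independent of the past, and together with $\cG_t$ it generates a $\sigma$-field containing $\cG_{t+1}$. Hence $q=\E[p(t)\mid\cG_{t+1}]$, and
\[
\Var\big(p(t)\mid\cG_{t+1}\big)=\psi(q)-\E\big[\psi(p(t))\mid\cG_{t+1}\big].
\]
Since $\psi$ is $1$-Lipschitz on $[0,1]$,
\[
\psi(q)\le\psi(p(t+1))+\E\big[\,|I(t+1)-I(t)|\,\big|\,\cG_{t+1}\big].
\]
The steps of $B$ have mean $\sigma^2b$ and size at most $N_0\sigma\le R\le2$. Taylor's formula therefore gives
\[
\big|\E[\phi_{t+1}-\phi_t\mid\cG_t]\big|\le KN^{-2}1_{\{|B(t)-v|\ge4R\}}
\]
with $K\lesssim1$. Also $\psi(p(t))\le p(t)$, and $F_t$ occurs whenever $a(t)\in G$ and $|B(t)-v|\ge4R$. Combining these facts,
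\begin{align}
\E\big[\phi_{t+1}\Var(p(t)\mid\cG_{t+1})\big]
&\le\E\big[\phi_{t+1}\psi(p(t+1))\big]-\E\big[\phi_t\psi(p(t))\big]\notag\\
&\quad+\E\big[\phi_{t+1}|I(t+1)-I(t)|\big]+KN^{-2}\,\E\big[I(t)1_{F_t}\big].\label{eq:energy}
\end{align}

Integrate \eqref{eq:energy} with respect to $R^{-n}dv$. The first two terms have bounded integrals and telescope in $t$. The set $\{v:a\in G_v^i\}$ is a box with sides of order $R$ which translates with $a$. So the last term integrates to $O(N^{-2}\Prob(F_t))$.

The third integrand vanishes for all $v$ unless $a(t)$ or $a(t+1)$ lies within $9R\le18$ of $B(t+1)$. In that case \eqref{eq:anchor} and Lemma~\ref{lem:basic} iii) give
\[
R^{-n}\int\phi_{t+1}|I(t+1)-I(t)|\,dv\lesssim\min\Big\{1,\frac{|a(t+1)-a(t)|}R\Big\}\lesssim\frac{\Delta(t+1)}R.
\]
Now sum over $i$ and $t$, and use \eqref{eq:far} and $N^2\sigma^2=R^2$. This yields
\begin{equation}\label{eq:Wup}
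\frac1T\sum_{t<T}R^{-n}\int W_t(v)\,dv\lesssim RV_T+R^{-2}D_T+o(1).
\end{equation}

\medskip\noindent\emph{Step 2: passage to the lattice.}
Condition on $\cH_t$. Then $B(t)$ lies in a translate $\mathbb L$ of $\sigma\Z^n$. Its law $\varrho$ is a product of shifted and scaled symmetric binomial laws with $\nu=\sum_{s\le t}\chi(s)$ trials. Call $v$ \emph{regular} if $\varrho$ is positive and varies by a factor of at most $2$ on $\{y\in\mathbb L:|y-v|\le3R\}$. The set $Q_v=\mathbb L\cap(v+[-2R,2R)^n)$ is a copy of $\{1,\dots,4N\}^n$. For regular $v$ define, on $Q_v$,
\[
p^i(y)=\Prob\big(a(t)\in G_v^i\mid\cH_t,\ B(t)=y\big),\qquad
\beta(y)=\Prob\big(F_t\mid\cH_t,\ B(t)=y\big).
\]

Let $y\in Q_v$ and $|a-y|<R$. Then $a\in G_v^i$ if $y_i<v_i-R$, and $a\notin G_v^i$ if $y_i\ge v_i+R$. So \eqref{eq:bc} holds. In case b) the anchor has at most two possible values given $B(t)$, so $(p^1,p^2)$ takes values in $\Gamma$. In both cases Lemma~\ref{lem:box} gives
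\begin{equation}\label{eq:local}
\cE/\theta+\theta\bar\beta\gtrsim1.
\end{equation}

Condition further on $\chi(t+1)=1$, an event of fixed positive probability, and on $\xi'(t+1)$. Observing $B(t+1)$ now amounts to observing $B(t)+\sigma\kappa(t+1)$. This is the centre of an elementary cube of $\mathbb L$ having $B(t)$ as a vertex.

For an edge $\gamma$ of $Q_v$ choose an elementary cube containing it. By regularity, that cube is observed with probability $\gtrsim N^{-n}\varrho(Q_v)$. When it is observed, $\phi_{t+1}=1$ and each of its vertices has conditional probability at least $2^{-n-1}$. The sum over $i$ of the conditional variances is then $\gtrsim p_\gamma^2$. Each cube is chosen for a bounded number of edges, so
\[
W_t(v)\gtrsim\E\big[1_{\{v\text{ regular}\}}\,\varrho(Q_v)\,\cE\big].
\]
Regularity also gives
\[
\Prob\big(F_t,\ |B(t)-v|\le2R\big)\gtrsim\E\big[1_{\{v\text{ regular}\}}\,\varrho(Q_v)\,\bar\beta\big].
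\]

\medskip\noindent\emph{Step 3: integration over $v$.}
The last two inequalities and \eqref{eq:local} imply
\begin{align*}
\frac1\theta R^{-n}\int W_t(v)\,dv+\theta\,\Prob(F_t)
&\gtrsim R^{-n}\int\Prob\big(v\text{ regular},\ B(t)\in Q_v\big)\,dv\\
&\ge\Prob\big(\text{every $v$ with $|v-B(t)|\le2R$ is regular}\big).
\end{align*}
The last probability tends to $1$. Indeed, $\nu\to\infty$ a.s., and with probability tending to $1$ each binomial coordinate is within $\nu^{2/3}$ of $\nu/2$. The ratio $(\nu-k)/(k+1)$ of consecutive binomial probabilities tends to $1$ uniformly for $|k-\nu/2|\le2\nu^{2/3}$, and only points within $5N$ lattice steps of $B(t)$ in each coordinate matter.

Average over $t<T$ and apply \eqref{eq:far} and \eqref{eq:Wup}. Since $\theta\ge1$, the first claim follows.
\end{proof}

\section{Buffer strategies and upper estimates}\label{sec:up}

In this section we assume (H1)--(H4), $\sigma\le\sigma_0$ and $c\ge\sigma^3$. Put
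\[
l=c^{1/3}\in[\sigma,1/2],\qquad \Lambda=1+\ln(c/\sigma^3).
\]

\subsection{The loss of a buffer strategy}

Take a countable Borel partition of $\R^n$ into \emph{cells} and a $1$-Lipschitz function $g:\R^n\to[0,1]$. The \emph{menu} $M(y)$ is the set of cells that meet
\[
U(y)=\{y\}\cup\{y':|y'-y|<g(y)\}.
\]
Give each cell $P$ an anchor $a_P\in\R^n\cup\{\infty\}$ and a size $\ell_P\ge\sigma$. Here $\Psi(y-\infty)$ means the portfolio $(1,0,\dots,0)$. We call these data an \emph{$m$-scheme} if
\begin{itemize}
\item every menu contains at most $m$ cells;
\item $\|\Psi(y-a_P)-\pi^*\|\lesssim\ell_P$ whenever $P\in M(y)$;
\item $g$ and $\ell(y):=\max_{P\in M(y)}\ell_P$ are bounded and $L\Z^n$-periodic for some $L>0$.
\end{itemize}
Angle brackets denote the average over a period.

\begin{lemma}\label{lem:buffer}
For every $m$-scheme there is $\Pi\in\cA_m$, with rules independent of time, such that
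\[
\cL(\Pi)\lesssim\langle\Phi\rangle,\qquad\text{where}\quad\Phi=\ell^2+\frac{c\,\ell}{\sigma^2+g^2}.
\]
\end{lemma}

\begin{proof}
Let $Y(t)=u+B(t)$, with $u\in\R^n$ to be chosen. Put $P(t)=P(t-1)$ if this cell belongs to $M(Y(t))$. Otherwise, and at $t=0$, let $P(t)$ be the cell containing $Y(t)$, and call $t$ an \emph{entry}. Define $\pi(t)=\Psi(Y(t)-a_{P(t)})$. Since $Y(t)$ is a fixed function of $S(t)$, listing the menu in a fixed order gives $m$ time-independent price rules.

We have $\|\pi(t)-\pi^*\|\lesssim\ell(Y(t))$. Trades occur only at entries. At an entry $t\ge1$,
\[
\Delta(t)\le\|\pi(t)-\pi^*\|+\|\pi^*-\pi(t-1)\|+\|\pi(t-1)-\pi_-(t)\|\lesssim\ell_{P(t)}+\ell_{P(t-1)},
\]
because the third term is $O(\sigma)$. The cell $P(t-1)$ was chosen at the preceding entry, so
\begin{equation}\label{eq:entries}
\sum_{t<T}\Delta(t)\lesssim1+\sum_{\text{entries }t<T}\ell_{P(t)}.
\end{equation}

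At an entry $t$ write $y=Y(t)$ and $k=\lfloor\epsilon g(y)^2/\sigma^2\rfloor$. Call the entry \emph{quiet} if $|Y(s)-y|<g(y)/2$ for $t<s\le t+k$. This is automatic when $k=0$. The drift over $k$ steps is at most $\epsilon|b|g(y)$. By Kolmogorov's inequality we can therefore fix $\epsilon\in(0,1)$, depending only on $b$ and the noise, so that every entry is quiet with conditional probability at least $1/2$.

For a quiet entry and $t\le s\le t+k$, the Lipschitz property gives $y\in U(Y(s))$ and $g(Y(s))\le\frac32g(y)$. So $P(t)$ stays in the menu, and $(t,t+k]$ contains no entry. Moreover,
\[
\sum_{s=t}^{t+k}\frac{\sigma^2\ell(Y(s))}{\sigma^2+g(Y(s))^2}\ge\ell_{P(t)}\,\frac{(k+1)\sigma^2}{\sigma^2+\frac94g(y)^2}\gtrsim\ell_{P(t)}.
\]
The intervals $[t,t+k]$ of distinct quiet entries are disjoint, and $k\le\sigma^{-2}$. Taking expectations in \eqref{eq:entries}, we obtain
\[
D_T+cV_T\lesssim\frac1T\sum_{t<T}\E\,\Phi(u+B(t))+o(1).
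\]

If $u$ is uniform on the torus $\R^n/L\Z^n$ and independent of $B$, then $u+B(t)$ is stationary on that torus. By Birkhoff's theorem, Fubini's theorem and bounded convergence, the average on the right converges for almost every fixed $u$, and its limit has mean $\langle\Phi\rangle$ in $u$. Choose $u$ for which the limit is at most $\langle\Phi\rangle$.
\end{proof}

\subsection{Three rules}

We use $n+1$ shifted families of cubes, a standard covering in dimension theory (see \cite{BD}). A buffer of constant width would require $n+1$ rules. We let the width shrink to zero near a set of codimension three.

\begin{lemma}\label{lem:three}
Let $m=3$, or let $m=2$ and $n=1$. There is an $m$-scheme with $\langle\Phi\rangle\lesssim c^{2/3}$.
\end{lemma}

\begin{proof}
For $j=0,\dots,n$ let
\[
E_j=\{y:\ y_i\notin[2j,2j+1)+(2n+2)\Z\ \text{ for all }i\}.
\]
Each $E_j$ is a union of cubes of side $2n+1$ at mutual distance at least $1$. A coordinate excludes at most one $j$, so the sets $E_j$ cover $\R^n$. The cells are the cubes of $E_j$ with $E_0\cup\dots\cup E_{j-1}$ removed. Let $g(y)$ be the $m$th smallest of the numbers $\dist(y_i,\Z)$, and let $g=1/2$ if $m>n$.

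The set $U(y)$ meets at most $m-1$ hyperplanes on which a coordinate equals an integer. Each such hyperplane contains faces of only one family $E_j$. So at most $m-1$ of the indicators $1_{E_j}$ are nonconstant on $U(y)$, and the first index $j$ with $y'\in E_j$ takes at most $m$ values as $y'$ ranges over $U(y)$. Since $g\le1/2$, the set $U(y)$ meets at most one cube of each family. Hence the menu has at most $m$ cells.

Dilate the partition and the buffer by $l$. Give each cell size $l$ and an anchor inside it. If $m>n$, then $g=l/2$. Otherwise $m=3$, and the set $\{g<s\}$ has density $\lesssim(s/l)^3$. In both cases $\langle g^{-2}\rangle\lesssim l^{-2}$, so $\langle\Phi\rangle\lesssim l^2+c/l=2c^{2/3}$.
\end{proof}

\subsection{Two rules}

\begin{lemma}\label{lem:two}
Let $n\ge2$. There is a $2$-scheme with $\langle\Phi\rangle\lesssim c^{1/2}$, and there is one with $\langle\Phi\rangle\lesssim c^{2/3}\Lambda^{1/3}$.
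\end{lemma}

\begin{proof}
Fix an integer $H\ge1$. For $k=0,\dots,H$ put
\[
L_k=4^kl,\qquad w_k=2^{-k}l/4,\qquad d_k(y)=\min_i\dist(y_i,L_k\Z).
\]
The grids are nested, so $d_k$ is nondecreasing in $k$. The \emph{level} of $y$ is the least $k<H$ with $d_k(y)>w_k$, or $H$ if there is none. For $k\ge1$, a point of level $k$ satisfies $d_{k-1}(y)\le w_{k-1}$. Hence level $k$ has density $\lesssim8^{-k}$.

For $k<H$, divide level $k$ into cells by intersecting it with the half-open cubes of the grid $L_k\Z^n$. Such a cell has size $L_k$, and its anchor is the centre of its cube. For the moment treat level $H$ as one cell, of size $L_H$. Define
\[
g(y)=\frac18\min_{0\le j<H}\max\{w_j,d_j(y)\}.
\]
Let $y$ have level $k$. The terms with $j<k$ equal $w_j$, and those with $j\ge k$ exceed $w_k$. For $k=0$ we also have $d_0\le2w_0$. Therefore
\begin{equation}\label{eq:g}
w_k/8\le g(y)\le w_k/4.
\end{equation}

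Let $j\le k$ be the lowest level met by $U(y)$, and suppose that $j<H$. The set $U(y)$ has diameter at most $w_j/2$ and contains a point with $d_j>w_j$. So $d_j>w_j/2=w_{j+1}$ throughout $U(y)$. It follows that $U(y)$ lies in one grid cube of side $L_j$ and meets only the levels $j$ and $j+1$. Thus it meets at most two cells. If $j=H$, then $U(y)$ lies within level $H$. In all cases $\ell(y)\le4L_k$. By \eqref{eq:g},
\begin{equation}\label{eq:levels}
\Big\langle\ell^2+\frac{c\,\ell}{g^2}\Big\rangle\lesssim\sum_{k=0}^H8^{-k}\Big(L_k^2+\frac{cL_k}{w_k^2}\Big)\lesssim2^Hc^{2/3}.
\end{equation}

For the first scheme, let $H$ be the least integer with $L_H\ge1$, and give the single cell of level $H$ the anchor $\infty$. This is a $2$-scheme. Since $2^H\le2c^{-1/6}$, estimate \eqref{eq:levels} gives $\langle\Phi\rangle\lesssim c^{1/2}$.

For the second scheme, divide level $H$ by the grid cubes of side $L_H$, as we did for the other levels. Replace $g$ by $\min\{g,g_2\}$, where $g_2(y)$ is the second smallest of the numbers $\dist(y_i,L_H\Z)$. The new set $U(y)$ meets at most one hyperplane of this grid, so its menu has at most two cells also when $j=H$.

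The buffer changes only where $g_2<l$, and $\{g_2<s\}$ has density $\lesssim(s/L_H)^2$. Summing over dyadic values of $s$ between $\sigma$ and $l$, the term to be added to \eqref{eq:levels} is at most
\[
cL_H\Big\langle\frac{1_{\{g_2<l\}}}{\sigma^2+g_2^2}\Big\rangle\lesssim\frac{c\Lambda}{L_H}=4^{-H}c^{2/3}\Lambda.
\]
Taking the least $H\ge1$ with $8^H\ge\Lambda$ gives $\langle\Phi\rangle\lesssim c^{2/3}\Lambda^{1/3}$.
\end{proof}

\section{Growth rates with finitely many rules}\label{sec:main}

The estimates of the last two sections match in every regime.

\begin{theorem}\label{thm:main}
Assume (H1)--(H4), $0<\sigma\le\sigma_0$ and $0<c\le1/8$. If $c\le\sigma^3$, then $\cL_m\asymp c/\sigma$ for all $1\le m\le\infty$. If $c\ge\sigma^3$ and $\Lambda=1+\ln(c/\sigma^3)$, then
\begin{itemize}
\item[i)] $\cL_1\asymp\min\{c/\sigma,\,1\}$;
\item[ii)] $\cL_2\asymp\min\{c^{2/3}\Lambda^{1/3},\,c^{1/2}\}$ if $n\ge2$, and $\cL_2\asymp c^{2/3}$ if $n=1$;
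\item[iii)] $\cL_m\asymp c^{2/3}$ for $3\le m\le\infty$.
\end{itemize}
The constants depend only on $n$, $A$, $b$ and the law of $\xi(1)$. The upper bounds are achieved by rules that do not depend on time.
\end{theorem}

For $n\ge2$ the ratio $\cL_2/\cL_3$ grows slowly as trading becomes more frequent. It reaches its final order only when $\sigma$ is exponentially small in $c^{-1/2}$. In that range the theorem takes a simple form.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $n\ge2$ and $\sigma\le c\exp(-c^{-1/2})$. Then
\[
\cL_1\asymp1,\qquad\cL_2\asymp c^{1/2},\qquad\cL_3\asymp\cL_\infty\asymp c^{2/3}.
\]
In particular, for every $C\ge0$ and every positive $x\ge8C$ there are three-asset markets and proportional costs satisfying (A1)--(A6) of \cite{PS} for which $\lambda_1<\lambda_2<\lambda_3$ and $\cL_2/\cL_\infty$ is arbitrarily large.
\end{corollary}

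\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constant rule $\pi(t)=\pi^*$ has $D_T=0$ and $\limsup V_T\lesssim1/\sigma$. Buy-and-hold has $D_T\le4$ and $V_T=0$. By Lemma~\ref{lem:basic} ii), $\cL_m\le\cL_1\lesssim\min\{c/\sigma,1\}$. The other upper bounds follow from Lemmas~\ref{lem:buffer}--\ref{lem:two}, since $\cL_m$ is nonincreasing in $m$.

Apply Theorem~\ref{thm:low} a) with $N=\max\{N_0,\lceil c^{1/3}/\sigma\rceil\}$. Then $R\le2$ and $R\asymp\max\{\sigma,c^{1/3}\}$, so
\[
\cL_m\ge\cL_\infty\gtrsim\min\{c/\sigma,\,c^{2/3}\}.
\]
This settles the case $c\le\sigma^3$, part iii), and part ii) for $n=1$.

Let $\Pi\in\cA_1$. We have $\omega\lesssim\sigma$, and Lemma~\ref{lem:basic} i), applied to the vertices of $\cS$, gives $h(\pi^*)-\lambda_0\gtrsim\sigma^2$. Averaging Lemma~\ref{lem:one} over $t$ yields
\[
\sigma^2\lesssim h(\pi^*)-\lambda_0\lesssim\sigma^2D_T+\sigma^3V_T+o(1).
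\]
Hence $\cL_1\gtrsim\min\{1,c/\sigma\}$, which proves i).

Finally let $n\ge2$ and $c\ge\sigma^3$. Put
\[
\theta=\min\big\{\max\{1,\ln(c^{1/3}/\sigma)\},\ c^{-1/2}\big\},\qquad
N=\max\big\{N_0,\lceil c^{1/3}\theta^{2/3}/\sigma\rceil\big\}.
\]
Since $N_0\ge3$, we have $1\le\theta\le\ln N$. Since $\sigma\le c^{1/3}\theta^{2/3}\le1$, we have $R\le2$ and $R\asymp c^{1/3}\theta^{2/3}$. Theorem~\ref{thm:low} b) gives $\cL_2\gtrsim c^{2/3}\theta^{1/3}$. As $\theta\asymp\min\{\Lambda,c^{-1/2}\}$, part ii) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Here $c/\sigma\ge1$ and $\Lambda\ge c^{-1/2}$, which gives the three orders. For the last statement take $n=2$, $\xi=\kappa$, $A$ the identity matrix and $b=(-\frac1{24},-\frac1{24})$. The Merton vector is $(\frac13,\frac13)$. Choose $c$ small, then $\sigma$ small, and then $r$ large as in remark (3) of Section~\ref{sec:ass}.
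\end{proof}

\section{Extensions}\label{sec:ext}

The proof of Theorem~\ref{thm:main} uses the costs only through Lemma~\ref{lem:cost}, and only up to constants. It therefore covers unequal rates for buying and selling, provided those of the stocks lie in $[\alpha c,c]$ and those of the bank account in $[0,c]$, for a fixed $\alpha>0$. The upper bound in Lemma~\ref{lem:cost} is unchanged. The stocks account for at least half of $\Delta(t)$, so $1-e(t)\ge\alpha c\,\big(\Delta(t)/2-(1-e(t))\big)$. This gives the lower bound with a constant depending on $\alpha$.

The rules may also depend on a factor process independent of the prices, which includes randomized rules. To see this, add the whole path of the factor to every $\cH_t$ and to the conditioning in Lemma~\ref{lem:one}. Some restriction on the factor is necessary, since a factor recording past returns would itself supply the memory.

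We have not determined the leading constants or their dependence on $n$. In particular, Theorem~\ref{thm:main} does not say that three rules attain $\lambda_\infty$ exactly.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Suppose that $C/X_-(t)\le1/8$. The left side of \eqref{eq:self} is continuous and strictly increasing in $e$. It is less than $1$ at $e=0$ and at least $1$ at $e=1$, so there is a unique solution in $(0,1]$. The number $\|e\pi(t)-\pi_-(t)\|$ differs from $\Delta(t)$ by at most $1-e$. Hence
\[
\frac{c\Delta(t)}{1+c}\le1-e(t)\le\frac{c\Delta(t)+C/X_-(t)}{1-c}\le\frac37.
\]
The stated bounds follow from $s\le-\ln(1-s)\le2s$ on $[0,3/7]$. If $C>0$, then $\Delta(t)\le2$ and induction give $X_-(t)\ge xq^t$, where $q>1$ is the product in (H1). This justifies the initial supposition and proves the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
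i) Write $z=(\pi^1,\dots,\pi^n)$ and $\eta_i=\exp((AB(1))_i)-1$. Then $h(\pi)=r+\E\ln(1+z\cdot\eta)$, where
\[
|\eta|\lesssim\sigma,\qquad\E\eta=\sigma^2\mu+O(\sigma^3),\qquad\E\eta\eta^{\top}=\sigma^2\Sigma+O(\sigma^3).
\]
Uniformly on $\cS$, the gradient of $\sigma^{-2}h$ in $z$ is $\mu-\Sigma z+O(\sigma)$ and its Hessian is $-\Sigma+O(\sigma)$. For small $\sigma$ the function $\sigma^{-2}h$ is therefore uniformly strongly concave. Its maximizer tends to the interior point $\Sigma^{-1}\mu$ as $\sigma\to0$. So the gradient vanishes at $\pi^*$, and Taylor's formula gives the claim.

ii) The wealth recursion gives
\[
\cL(\Pi)=\limsup_{T\to\infty}\frac1{\sigma^2T}\sum_{t<T}\E\big[h(\pi^*)-h(\pi(t))-\ln e(t)\big].
\]
Apply part i) and Lemma~\ref{lem:cost}.

iii) The derivative of $\Psi$ is bounded in terms of $A$. Its inverse is
\[
\Psi^{-1}(\pi)=A^{-1}\Big(\ln\frac{\pi^i}{\pi^0}-\ln\frac{\pi^{*i}}{\pi^{*0}}\Big)_{i=1}^n.
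\]
By i), there is $\delta\gtrsim1$ such that all entries of $\Psi(u)$ are at least $2\delta$ when $|u|\le18$. If $\|\Psi(u)-\pi\|\le\delta$, the formula gives $|u-\Psi^{-1}(\pi)|\lesssim\|\Psi(u)-\pi\|$. Otherwise $1\le\delta^{-1}\|\Psi(u)-\pi\|$.
\end{proof}

\end{document}
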